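# A Certificate-Sensitive Exact Algorithm for Rank-Two Reverse Convex Programs with Rational Linear Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear program over a polytope, with rational data and one further constraint $g(d_1^Tx,d_2^Tx)\le0$, where $g$ is continuous and quasiconcave on the plane. We give an algorithm that finds an exact global optimum without nondegeneracy or monotonicity assumptions. Whenever the further constraint lowers the optimal value, the algorithm needs $O(\nu+\log\Delta)$ linear programs, evaluations of $g$ and exact root searches. Here $\nu$ is the size of the smallest polygon certifying optimality, and $\Delta$ bounds the numerators and denominators of the objective and of $d_1^Tx,d_2^Tx$ at the vertices. On every such instance, any algorithm that is correct for all $g$ needs at least $(\nu-9)/3$ evaluations and root searches. We also give instances with $\nu\le8$ and $\log\Delta=O(n)$ on which the parametric simplex algorithm of Kuno and Yamamoto takes exponentially many pivots.

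**Key words:** Global optimization, reverse convex program, rank-two quasiconcave function, instance optimality, nested polygon.

## 1. Introduction

This paper studies the work needed to solve the reverse convex program

$$\text{(P)}\qquad\text{maximize}\{\,c^Tx\mid x\in X,\ g(d_1^Tx,d_2^Tx)\le0\,\}\tag{1.1}$$

exactly. Here $X=\{x\in R^n\mid Ax=b,\ x\ge0\}$ is nonempty and bounded, and $g:R^2\to R$ is continuous and quasiconcave. The standard example is a bound on the product of two nonnegative affine functions, for which we take

$$g(\zeta)=\max\{\zeta_1+d_{10},0\}\cdot\max\{\zeta_2+d_{20},0\}-d_{00},\qquad d_{00}>0.\tag{1.2}$$

This case is already NP-hard [15].

Hillestad and Jacobsen [10] gave a finite method for linear programs with a general reverse convex constraint, and Kuno and Shiguro [12] gave one that uses polynomial space. For rank two, Pferschy and Tuy [16] compute an $\epsilon$-optimal solution. Kuno and Yamamoto [13, Theorem 4.2] proved that their parametric simplex algorithm OPT reaches an exact optimum in finitely many iterations; see also [14]. That theorem assumes that $g$ is nondecreasing, that no vertex of $X$ is on the boundary of the reverse convex set, and that two parametric linear programs have unique solutions. To our knowledge, no exact method has been shown to come close to the least work that an individual instance requires.

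We measure that work by the number $\nu$ of vertices in a smallest polygon certifying optimality. Suppose that the linear data are rational and, as in [13], that the reverse convex constraint lowers the optimal value. We prove the following.

- Problem (P) can be solved exactly with $O(\nu+\log\Delta)$ linear programs and calls to $g$ (Theorem 4.4). The constant is absolute. The term $\log\Delta$ is polynomial in the length of the linear data and does not depend on $g$. None of the three assumptions above is needed.
- For (1.2) with rational coefficients, the bit complexity is polynomial in $\nu$ and the input length (Corollary 4.5). In contrast, OPT can take exponentially many pivots when $\nu\le8$ (Proposition 4.6).
- Every algorithm that is correct for all $g$ makes at least $(\nu-9)/3$ calls on each instance (Theorem 5.1). This holds in expectation for randomized algorithms, and with unlimited computation on $X$. For deterministic algorithms, the additive term cannot simply be omitted (Proposition 5.2).

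Several ingredients are borrowed. We use a conical partition [11], and split it by the greedy tangent step for nested polygons [2]. The level of the tangent is chosen by binary search with backtracking [7]. A bound of the same additive form is known for finding the maximum of a list by unary tests [8]. Comparison with the best certificate has been studied for Lipschitz optimization [3, 9] and for black-box curves [4, 6], in each case for approximate solutions. The two new points are that the splits themselves act as comparisons with the unknown optimal value, with only $O(\nu)$ wrong answers, and that $O(\log\Delta)$ bits of search suffice for an exact solution, whatever $g$ is.

Section 2 defines the certificate and the bounds. Section 3 approximates the optimal value, and Section 4 turns the approximation into an exact solution. Section 5 contains the lower bounds.

## 2. Certificates and Bounds for the Problem

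Let $D$ be the matrix with rows $d_1^T,d_2^T$, and let $C=\{\zeta\in R^2\mid g(\zeta)>0\}$. This set is open and convex. A *call* to $g$ is one of the following two operations, both of which OPT also uses.

- An *evaluation* returns $g(\zeta)$ at a given point.
- A *root search* takes evaluated points $z\in C$ and $z'\notin C$, and returns the first point of the segment from $z$ to $z'$ that is outside $C$.

Arithmetic is exact. We are given an integer $\Delta\ge2$ such that $c^Tx$, $d_1^Tx$ and $d_2^Tx$ belong to

$$F=\{\,i/j\mid i,j\text{ integers},\ |i|\le\Delta,\ 1\le j\le\Delta\,\}$$

for every vertex $x$ of $X$. For rational data, Hadamard's inequality supplies such a $\Delta$ with $\log\Delta$ polynomial in the input length.

Let $\bar x$ be a vertex maximizing $c^Tx$ on $X$, and put $\bar\gamma=c^T\bar x$ and $\bar\zeta=D\bar x$. We may suppose $\bar\zeta\in C$, since otherwise $\bar x$ solves (P). Let $\gamma^*$ be the optimal value of (P), with $\gamma^*=-\infty$ if (P) is infeasible. For $-\infty\le\gamma\le\bar\gamma$ put

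$$X(\gamma)=\{x\in X\mid c^Tx\ge\gamma\},\qquad Z(\gamma)=DX(\gamma),\qquad Z=DX,\qquad Z^*=Z(\gamma^*).$$

Until Theorem 4.4 we assume, as [13] does throughout, that

$$\gamma^*<\bar\gamma.\tag{2.1}$$

Let $B=[-2\Delta,2\Delta]^2$, and let $W$ be the closure of $C\cap\operatorname{int}B$. Then $W$ is compact and convex, and a point of $Z$ is in $C$ exactly when it is in $\operatorname{int}W$.

**Lemma 2.1.** *The set $Z^\circ=\{Dx\mid x\in X,\ c^Tx>\gamma^*\}$ lies in $\operatorname{int}W$ and is dense in $Z^*$. Hence $Z^*\subseteq W$.*

Proof: A point of $X$ with value above $\gamma^*$ is infeasible, so its image is in $C$. By (2.1), any point of $X(\gamma^*)$ has value above $\gamma^*$ after an arbitrarily small move towards $\bar x$. □

We define the *certificate size* by

$$\nu=\min\{\,|S|\mid S\subseteq\partial W,\ Z^*\subseteq\operatorname{co}S\,\}.\tag{2.2}$$

Every point of $W$ lies between two points of $\partial W$. Thus $\nu$ is at most twice the number of vertices of any polygon nested between $Z^*$ and $W$. The algorithm is not given $\nu$.

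An *arc* $I=(a,a')$ is an open counterclockwise arc of $\partial W$ that subtends an angle of at most $\pi/2$ at $\bar\zeta$. Let $P(I)$ be the open half-plane bounded by the line $aa'$ and not containing $\bar\zeta$.

**Lemma 2.2.** *(i) We have $\partial W\cap P(I)\subseteq I$. Moreover, either $I\subseteq P(I)$, or $I$ is a segment and $W\cap P(I)=\emptyset$.*

*(ii) If $I'\subseteq I$, then $W\cap P(I')\subseteq P(I)$.*

Proof: If the line $aa'$ supports $W$, the second alternative in (i) holds. Otherwise the line meets $\partial W$ only at $a$ and $a'$, and separates $I$ from the complementary arc.

For (ii), a point of $W\cap P(I')$ lies between two points of $\partial W\cap P(I')\subseteq I'$. If such a point exists, neither $I'$ nor $I$ is a segment, so $I'\subseteq I\subseteq P(I)$. □

The *bound* of an arc is

$$V(I)=\begin{cases}-\infty&\text{if }Z\cap P(I)=\emptyset,\\+\infty&\text{if }Z(\bar\gamma)\cap P(I)\ne\emptyset,\\\max\{c^Tx\mid x\in X,\ Dx\in\operatorname{cl}P(I)\}&\text{otherwise.}\end{cases}$$

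Three linear programs compute it. For every $\gamma\le\bar\gamma$,

$$V(I)>\gamma\iff Z(\gamma)\cap P(I)\ne\emptyset.\tag{2.3}$$

Only the third case needs an argument. For $\Rightarrow$, move a maximizer slightly towards a point of $X$ whose image is in $P(I)$. For $\Leftarrow$, note that $\gamma<\bar\gamma$, and move a point of $X(\gamma)$ with image in $P(I)$ slightly towards $\bar x$. Neither (2.3) nor Lemma 2.2 uses (2.1).

The algorithm keeps a list of arcs which, together with their endpoints, partition $\partial W$. The initial list consists of the four arcs cut out by the axis-parallel rays from $\bar\zeta$. The point where a ray from an interior point leaves $W$ is found with at most three calls. We write $U$ for the largest bound in the list. By Lemmas 2.1 and 2.2(ii) and by (2.3), *an inequality $U\le\theta$ with $\gamma^*\le\theta\le\bar\gamma$ is preserved when arcs are subdivided.*

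The algorithm also keeps an incumbent, whose value $\hat\gamma$ is initially $-\infty$. To *offer* a point of $X$ is to make it the incumbent if it is feasible and better. Whenever an arc $(a,a')$ enters the list, we compute its bound. We also maximize $c^Tx$ on $X$ under each of the three conditions $Dx=a$, $Dx=a'$ and $Dx\in\operatorname{co}\{a,a'\}$, and offer the solutions that exist. After each completed update, the algorithm stops if

$$\hat\gamma\ge\min\{U,\bar\gamma\}.\tag{2.4}$$

**Lemma 2.3.** *If $\hat\gamma<\gamma^*$, there are an arc $I$ in the list and a vertex $q$ of $Z^*$ with $q\in P(I)\setminus C$. Consequently $\hat\gamma=\gamma^*$ when (2.4) holds, and $U>\gamma^*$ as long as (2.4) fails.*

Proof: Let $x^*$ be optimal. Then $Dx^*\in\partial W$ by Lemma 2.1. If $Dx^*$ were an endpoint of an arc, or lay on an arc that is a segment, an optimal solution would have been offered. Hence $Dx^*\in P(I)$ for some $I$.

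A line supporting $W$ at $Dx^*$ meets $Z^*$ in a face contained in $\partial W$. Some vertex $q$ of this face lies in $P(I)$, which proves the first assertion. By (2.3), $\hat\gamma<\gamma^*$ therefore implies $U>\gamma^*$. The other assertions follow. □

## 3. How to Locate the Optimal Value

### 3.1. Splitting an arc at a given level

Let $(\xi,h)$ be affine coordinates on the plane, and let $X'\subseteq X$ be a polytope. We use the fractional program

$$\text{minimize}\{\,\xi(Dx)/h(Dx)\mid x\in X',\ h(Dx)>0\,\}.\tag{3.1}$$

Homogenization [5] turns it into a linear program. If it is feasible and bounded, it therefore attains its minimum $\mu$. We then have

$$\xi-\mu h\ge0\quad\text{on all of }DX',\tag{3.2}$$

because the image of a minimizer is a local minimum of this affine function on a convex set. By *the solution* of (3.1) we mean a minimizer with the largest $h$, found by a second linear program. Its image is a vertex of $DX'$.

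For an arc $I=(a,a')$, let $e=a'-a$, and let $u$ be the perpendicular vector of the same length pointing into $P(I)$. Put $\xi(\zeta)=e^T(\zeta-a)$ and $h(\zeta)=u^T(\zeta-a)$.

The next procedure takes a level $\gamma\le\bar\gamma$. Its answer, *low* or *high*, is a guess at the position of $\gamma$ relative to $\gamma^*$. It returns as soon as it answers.

**Procedure SPLIT($\gamma$).**

1° Select an arc $I=(a,a')$ with $V(I)=U$. If $U\le\gamma$, answer *high*.

2° Solve (3.1) with $X'=X(\gamma)$. If it is unbounded, offer a minimizer of $\xi(Dx)$ over $\{x\in X(\gamma)\mid h(Dx)=0\}$ and answer *low*. Otherwise offer its solution $x$, and put $z=Dx$.

3° If $z\in C$, let $w$ be the point where the ray from $z$ in direction $z-a$ leaves $W$. Otherwise let $w$ be the point where the ray from $\bar\zeta$ through $z$ leaves $W$. If $w\notin I$, answer *low*.

4° Replace $I$ by $(a,w)$ and $(w,a')$. Answer *high* if both new bounds are at most $\gamma$, and *low* otherwise. □

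For the analysis, fix a set $S$ attaining (2.2). The *marks* are the points of $S$ and the vertices of $Z^*$ that lie on $\partial W$. The latter lie on the sides of $\operatorname{co}S$, at most two on each side. So there are at most $3\nu$ marks.

Let $\beta(I)$ be the number of marks in $I$. If $V(I)>\gamma^*$, then $P(I)$ meets $Z^*$ and hence $S$, so $\beta(I)\ge1$ by Lemma 2.2(i). For $\gamma^*\le\theta\le\bar\gamma$ define

$$\Phi_\theta=\sum_{I:\,V(I)>\theta}\bigl(2\beta(I)-1\bigr),$$

where $I$ runs over the list. Then $0\le\Phi_\theta<6\nu$.

**Lemma 3.1.** *Let $\gamma^*\le\theta\le\bar\gamma$, and suppose that SPLIT($\gamma$) starts with $U>\theta$. Then $\Phi_\theta$ does not increase. If it is unchanged, the answer low implies $\gamma<\gamma^*$, and the answer high implies $\gamma>\theta$.*

Proof: The selected arc contributes $2\beta(I)-1\ge1$. Splitting it lowers $\Phi_\theta$, unless one new arc has bound above $\theta$ and contains all marks of $I$. In that case $\Phi_\theta$ is unchanged.

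An answer *high* with $\gamma\le\theta$ must come from 4°. Then neither new arc contributes, and $\Phi_\theta$ decreases.

It remains to show that $\Phi_\theta$ decreases if the answer is *low* and $\gamma\ge\gamma^*$. In this case $Z(\gamma)\subseteq Z^*\subseteq W$, and $Z(\gamma)$ meets $P(I)$. Let $\alpha\xi+\alpha'h\ge0$ be an inequality supporting $W$ at $a$. Evaluating it at $a'$ gives $\alpha\ge0$. Since $h$ takes both signs on $W$, we have $\alpha>0$. Thus (3.1) is bounded. We claim that $w\in I$ and that $(a,w)\cup\{w\}$ contains a mark.

*Case 1: $z\in C$.* Here $h(w)>h(z)>0$, so $w\in I$. If $S$ meets $P((a,w))$, then $(a,w)$ contains a mark. Otherwise $z\in\operatorname{co}S$ is a convex combination of points of $S$ on the line $aw$. This line passes through $\operatorname{int}W$, so it meets $\partial W$ only at $a$ and $w$. As $z\ne a$, we get $w\in S$.

*Case 2: $z\notin C$.* Here $z\in\partial W\cap P(I)$, so $w=z\in I$. The point $x$ is feasible, so $\gamma=\gamma^*$. Hence $w$ is a vertex of $Z^*$, and is a mark.

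In both cases the line $aw$ is $\{\xi=\mu h\}$. The point $a'$ satisfies $\xi-\mu h>0$, and is outside $P((a,w))$ by Lemma 2.2(i). Thus (3.2) and (2.3) give $V((a,w))\le\gamma$. Since the answer is *low*, we must have $V((w,a'))>\gamma\ge\gamma^*$. So $(w,a')$ contains a mark too, and neither new arc contains all marks of $I$. □

### 3.2. Searching with unreliable answers

The next two procedures depend on an integer budget $T$.

**Procedure SWEEP($\gamma$).** Execute SPLIT($\gamma$) $6T$ times, with $\gamma$ fixed. □

**Procedure LOCATE($J_0$).** Consider the binary tree of closed intervals obtained from $J_0$ by repeated halving. Start at the root and repeat the following $20T$ times.

1° For the current interval $[l,r]$, execute SPLIT at $l$, at $(l+r)/2$ and at $r$.

2° If the answers at $l$ and $r$ are *low* and *high* respectively, descend: to the upper half if the middle answer is *low*, and to the lower half if it is *high*. Otherwise move to the parent, or stay if at the root. □

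**Lemma 3.2.** *Let $T\ge\nu$. Unless the algorithm stops by (2.4), the following hold.*

*(i) If $\gamma^*\le\gamma\le\bar\gamma$, then $U\le\gamma$ after SWEEP($\gamma$).*

*(ii) Let $\epsilon>0$ and $[\gamma^*,\gamma^*+\epsilon]\subseteq J_0\subseteq(-\infty,\bar\gamma]$. If $J_0$ has length at most $2^{8T}\epsilon$, then $U\le\gamma^*+\epsilon$ after LOCATE($J_0$).*

Proof: For (i), Lemma 3.1 with $\theta=\gamma$ shows that every execution starting with $U>\gamma$ lowers $\Phi_\gamma$.

For (ii), put $\theta=\gamma^*+\epsilon$, and suppose that $U>\theta$ throughout. Let $J^*$ be the smallest interval of the tree containing $[\gamma^*,\theta]$. Its depth is at most $8T$, and its midpoint lies in $[\gamma^*,\theta]$.

Call an iteration *idle* if it leaves $\Phi_\theta$ unchanged. By Lemma 3.1, the three levels of an idle iteration lie outside $[\gamma^*,\theta]$, and each answer gives the correct side. So the current interval is not $J^*$. If it is an ancestor of $J^*$, we descend towards $J^*$. Otherwise it does not contain $[\gamma^*,\theta]$, and we move to its parent, which is also closer to $J^*$.

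Thus an idle iteration lowers the tree distance to $J^*$ by one. There are fewer than $6\nu$ other iterations, and each raises the distance by at most one. The total number of iterations is therefore less than $8T+12\nu\le20T$, a contradiction. □

## 4. How to Make the Solution Exact

A fixed accuracy in Lemma 3.2 need not identify an optimal edge. The value $\gamma^*$ can be arbitrarily close to the value of a vertex at which many edges meet. We first estimate the distance from $\gamma^*$ to $F$, and then search again at that scale.

### 4.1. Slabs and regular directions

A *slab* is an interval $[\lambda_0,\lambda_1]$ between consecutive elements of $F$, with $\lambda_1\le\bar\gamma$. For $0\le t\le1$,

$$Z\bigl((1-t)\lambda_0+t\lambda_1\bigr)=(1-t)Z(\lambda_0)+tZ(\lambda_1).\tag{4.1}$$

The inclusion $\supseteq$ follows from convexity. For the converse, let $\lambda_0<\gamma<\lambda_1$. Each vertex of $X(\gamma)$ is either a vertex of $X$ lying in $X(\lambda_1)$, or the point of value $\gamma$ on an edge of $X$ that crosses the whole slab. In both cases its image is in the right-hand side.

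Let $\mathcal G_0$ be the set of vertices of the polygons $Z(\lambda)$ with $\lambda\in F$, $\lambda\le\bar\gamma$. Let $\mathcal G$ consist of $\mathcal G_0$ and the vertices of the intersections of these polygons with closed axis-parallel quadrants whose apex is in $\mathcal G_0$.

**Lemma 4.1.** *There is an absolute integer constant $\kappa$ such that $\rho=\Delta^{-\kappa}$ has the following properties.*

*(i) $\rho\le1/16$, $\rho\le1/(2\Delta)$, and every slab has length in $[\rho,1]$.*

*(ii) Every Euclidean distance between distinct points of $\mathcal G$ lies in $[\rho,1/\rho]$. So does every ratio of two $\ell_1$-distances between distinct points of $\mathcal G$.*

*(iii) Two nonparallel lines, each through two points of $\mathcal G$, form an angle greater than $\rho$.*

Proof: A vertex of $X(\lambda)$ is a vertex of $X$ or the point of value $\lambda$ on an edge. Hence each coordinate of a point of $\mathcal G_0$, and then of $\mathcal G$, arises from elements of $F$ by a bounded number of arithmetic operations. The same is true of the slab lengths, squared distances, ratios and squared sines in question. A positive number of this kind lies between $\Delta^{-O(1)}$ and $\Delta^{O(1)}$. Finally, $F$ contains all integers in $[-\Delta,\Delta]$, so slabs have length at most 1. □

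Call a direction $y$ *regular* if it is not orthogonal to any line through two points of $\mathcal G$. If $y$ is regular and the polygon $Q$ has its vertices in $\mathcal G$, then $y^T\zeta$ has a unique maximizer $v_Q(y)$ on $Q$. For perpendicular vectors $u,e$ of equal length, put

$$y_j=u+j\rho e/8,\qquad j=\pm1,\pm2.\tag{4.2}$$

**Lemma 4.2.** *Let $\|u\|=\|e\|=1$. For every regular $y$, there is a regular $y'$ among the four directions (4.2) such that every polygon $Q$ with vertices in $\mathcal G$ satisfies*

$$\|v_Q(y')-v_Q(y)\|\le(16/\rho)\,u^T\bigl(v_Q(y')-v_Q(y)\bigr).$$

Proof: The sector from $y_{-2}$ to $y_2$ has angle less than $\rho$, so it contains at most one irregular direction. Choose regular $y^+\in\{y_1,y_2\}$ and $y^-\in\{y_{-1},y_{-2}\}$.

As a direction rotates, $v_Q$ changes only at irregular directions. Suppose $y$ lies in the small sector between $y^-$ and $y^+$, or in the opposite sector. Then we can move $y$ to one end of that sector without changing any $v_Q(y)$. By symmetry, we may therefore suppose that $y$ lies in the sector from $y^+$ to $-y^-$.

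Take $y'=y^+$ and rotate it to $y$. A jump of $v_Q$ at the direction $u\cos\psi+e\sin\psi$ is a positive multiple of $-u\sin\psi+e\cos\psi$. In this sector $\sin\psi\ge\sin\arctan(\rho/8)\ge\rho/16$. So each jump lowers $u^Tv_Q$ by at least $\rho/16$ times its length. Summing over the jumps proves the lemma. □

### 4.2. Probing a slab

To *scan* a segment of $X$, we offer both its ends. If exactly one end has its image in $C$, we also make a root search on the image and offer the corresponding point of the segment.

**Procedure PROBE($\lambda_0,\lambda_1$).** For every arc in the list, and for each of its four directions $y_j$ in (4.2), do the following.

1° For $i=0,1$, find a vertex $x^i$ of $X(\lambda_i)$ maximizing $y_j^TDx$. Scan the segment from $x^0$ to $x^1$.

2° For $i=0,1$, consider each of the four closed axis-parallel quadrants with apex $Dx^i$. Let $\eta_1,\eta_2$ be the coordinates of $\zeta-Dx^i$, signed so as to be nonnegative on the quadrant. Let $X'$ be the part of $X(\lambda_{1-i})$ mapped into the quadrant. Solve (3.1) with $h=\eta_1+\eta_2$, once for $\xi=\eta_1$ and once for $\xi=\eta_2$. If these programs are feasible, scan the segments from $x^i$ to their two solutions. □

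This takes $O(1)$ linear programs and calls per arc. Write $\delta(\gamma)$ for the distance from $\gamma$ to $F$, and put $\delta^*=\delta(\gamma^*)$.

**Lemma 4.3.** *Suppose that PROBE is applied to a slab with $\lambda_0\le\gamma^*<U\le\lambda_1$.*

*(i) If $U-\gamma^*\le\rho^5\delta^*$, the incumbent is optimal afterwards.*

*(ii) If $U-\gamma^*\le\rho^7$, the resulting incumbent, and every better one, is either optimal or satisfies*

$$0<\rho\delta^*\le\delta(\hat\gamma)\le\delta^*/\rho,\qquad\gamma^*-\hat\gamma\le\delta(\hat\gamma)/\rho.\tag{4.3}$$

Proof: We may suppose that $\hat\gamma<\gamma^*$ at the start. Take $I$ and $q$ from Lemma 2.3, and scale the vectors $u,e$ of $I$ to unit length. Write $\gamma^*=(1-t)\lambda_0+t\lambda_1$ and $s=\min\{t,1-t\}$. Then $\delta^*=s(\lambda_1-\lambda_0)\le s$.

Choose a regular direction $y$ that is maximized on $Z^*$ at $q$, and take $y'$ from Lemma 4.2. Let $v_i$ and $v_i'$ be the maximizers of $y$ and $y'$ on $Z(\lambda_i)$. When PROBE treats $I$ and $y'$, it has $Dx^i=v_i'$. By (4.1), $q=(1-t)v_0+tv_1$. Since $Z(\lambda_1)\subseteq C$ and $q\notin C$, we have $v_1\in C$ and $v_0\notin C$.

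Put $q'=(1-t)v_0'+tv_1'$. Raising $t$ to the value that corresponds to the level $U$ moves $q'$ into $Z(U)$, over a distance of at most $(U-\gamma^*)/\rho^2$. By (2.3), $h\le0$ on $Z(U)$. Hence $h(q')\le(U-\gamma^*)/\rho^2$, while $h(q)>0$. Applying Lemma 4.2 to $Z(\lambda_0)$ and $Z(\lambda_1)$ gives

$$(1-t)\|v_0-v_0'\|+t\|v_1-v_1'\|\le\frac{16}{\rho}\bigl(h(q')-h(q)\bigr)<\frac{U-\gamma^*}{\rho^4}.\tag{4.4}$$

Suppose that $U-\gamma^*\le\rho^5s$. Then $s>0$, and both distances in (4.4) are below $\rho$. They vanish by Lemma 4.1(ii). So the image of the segment scanned in 1° passes through $q$, and the scan offers a feasible point of value at least $\gamma^*$. This proves (i). It also proves (ii) when $s\ge\rho^2$.

Now let $s<\rho^2$ and $U-\gamma^*\le\rho^7$. Put $i=0$ if $t=s$, and $i=1$ if $1-t=s$. Then (4.4) gives $\|v_i-v_i'\|<2\rho^3$, so $v_i=v_i'$.

Consider a quadrant with apex $v_i$ that contains $v_{1-i}$. Let $z_1,z_2\in Z(\lambda_{1-i})\cap\mathcal G$ be the images of the two solutions in 2°. They minimize and maximize $\eta_1/(\eta_1+\eta_2)$. Hence the ray from $v_i$ through $v_{1-i}$ meets the segment $z_1z_2$ at some point $z$. On the quadrant, the affine function $\eta_1+\eta_2$ is the $\ell_1$-distance from $v_i$. Lemma 4.1(ii) therefore gives

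$$v_{1-i}-v_i=\alpha(z-v_i),\qquad\rho\le\alpha\le1/\rho.$$

*Case $i=0$.* Put $p=v_0+\rho s(z-v_0)$. The point $q=v_0+\alpha s(z-v_0)$ lies between $p$ and $v_1\in C$, so $p\notin C$. By convexity, one of the two points $v_0+\rho s(z_k-v_0)$ is outside $C$. As $z_k\in C$, the corresponding scan yields

$$\hat\gamma\ge\lambda_0+\rho\delta^*,\qquad\text{while }\gamma^*=\lambda_0+\delta^*.$$

*Case $i=1$.* Here $q=v_1+\alpha s(z-v_1)$ and $\alpha s<\rho$. One of the two points $v_1+\alpha s(z_k-v_1)$ is outside $C$, and then so is $z_k$. The corresponding scan yields

$$\hat\gamma\ge\lambda_1-\delta^*/\rho,\qquad\text{while }\gamma^*=\lambda_1-\delta^*.$$

In both cases $\hat\gamma\le\gamma^*$ lies in the same half of the slab as $\gamma^*$. Thus $\delta(\hat\gamma)=|\hat\gamma-\lambda_i|$, and (4.3) holds unless $\hat\gamma=\gamma^*$. □

### 4.3. The algorithm and its complexity

**Algorithm CERT.** Compute $\bar x$, and return it if it is feasible. Otherwise let $T_0=\lceil\log_2(1/\rho)\rceil$, and run the following round for $T=T_0,2T_0,4T_0,\dots$. As soon as (2.4) holds, return the incumbent, or report infeasibility if there is none.

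1° Initialize the list and the incumbent. Execute SWEEP($\bar\gamma$). If $U=+\infty$, go to the next round.

2° Execute LOCATE($[-\Delta,\bar\gamma]$). Find, by continued fractions, the slabs that meet $[U-\rho^7,U]$. There are at most two.

3° For each of these slabs, execute SWEEP($\lambda_1$) and then PROBE($\lambda_0,\lambda_1$).

4° If there is an incumbent, execute LOCATE($[\hat\gamma,\min\{\hat\gamma+2\delta(\hat\gamma)/\rho,\bar\gamma\}]$), and then probe the same slabs again.

5° Execute SWEEP($\hat\gamma$). □

**Theorem 4.4.** *Let $X$ be nonempty and bounded, let $A,b,c,d_1,d_2$ be rational, and let $g$ be continuous and quasiconcave on $R^2$. Algorithm CERT returns a globally optimal solution of (P), or correctly reports infeasibility. If (2.1) holds, the number of linear programs and calls to $g$ is*

$$O(\nu+\log\Delta).$$

*If (2.1) fails, it is $O(N+\log\Delta)$, where $N$ is the number of vertices of $Z^*$. The constants are absolute, and each linear program has only $O(1)$ more constraints and variables than the description of $X$.*

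Proof: A round executes SPLIT $O(T)$ times, and PROBE at most four times on a list of $O(T)$ arcs. It thus costs $O(T)$. The total cost is proportional to the last budget, and $T_0=O(\log\Delta)$.

Assume (2.1). The output is correct by Lemma 2.3, so it suffices to show that a round with $T\ge\nu$ stops. Suppose it does not. Then $U>\gamma^*$ throughout the round. By Lemma 3.2(i), $U\le\bar\gamma$ after 1°. We claim that $\hat\gamma=\gamma^*$ when 5° begins. This is clear if (P) is infeasible, so let $\gamma^*$ be finite.

After 2° we have $U\le\gamma^*+\rho^7$. This is immediate if $\gamma^*+\rho^7>\bar\gamma$. Otherwise it follows from Lemma 3.2(ii), since $2\Delta/\rho^7\le\rho^{-8}\le2^{8T}$. Hence the slab with $\lambda_0\le\gamma^*<\lambda_1$ is among those selected. Its sweep in 3° gives $U\le\lambda_1$. By Lemma 4.3(ii), after 3° the incumbent is optimal or satisfies (4.3).

In the latter case put $\epsilon=\rho^5\delta^*$. By (4.3) and $\gamma^*+\delta^*\le\bar\gamma$, the interval in 4° contains $[\gamma^*,\gamma^*+\epsilon]$. Its length is at most $2\delta^*/\rho^2\le\rho^{-8}\epsilon$. Lemma 3.2(ii) gives $U-\gamma^*\le\rho^5\delta^*$, and Lemma 4.3(i) proves the claim.

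Step 5° now gives $U\le\gamma^*$ by Lemma 3.2(i), a contradiction.

Finally, let $\gamma^*=\bar\gamma$ and $\bar\zeta\in C$. The segment from $\bar x$ to an optimal solution contains an optimal solution whose image is on $\partial W$. As in Lemma 2.3, this image lies in some $P(I)$ as long as $\hat\gamma<\bar\gamma$. So $U=+\infty$ until an optimum is found, and the algorithm cannot stop wrongly.

Consider an execution of SPLIT($\bar\gamma$) before that moment.

- If (3.1) is unbounded, the polygon $Z^*\cap\{h\ge0\}$ has a vertex with $h=0$ and $\xi<0$. No point with $h=0$ and $\xi<0$ is in $\operatorname{int}W$, since $a\in\partial W$ lies strictly between it and $a'$. Thus an optimum is offered.
- If $z\notin C$, an optimum is offered as well.
- If $z\in C$, the arc is split, and the vertex $z$ of $Z^*$ lies between the endpoints $a$ and $w$. By Lemma 2.2(i), $z$ leaves the set $W\cap\bigcup_IP(I)$. By Lemma 2.2(ii), this set never grows.

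The third case occurs at most $N$ times in a round. Hence the algorithm stops in step 1° once $6T>N$. □

**Corollary 4.5.** *Let $g$ be given by (1.2), let all data be rational, and assume (2.1). Then (P) can be solved exactly in a number of bit operations polynomial in $\nu$ and the input length $L$.*

Proof: Adler and Beling [1] showed that a linear program with real algebraic coefficients can be solved in time polynomial in its dimension, its encoding length and the degree of the field generated by its coefficients. We take all solutions to be basic. It then suffices to show that every number in a round has bounded degree, and absolute logarithmic height polynomial in $T$ and $L$. Enlarging $L$ polynomially, we may suppose that $\log\Delta\le L$.

Suppose that the levels used so far in the round lie in a field $K$ of bounded degree, and have height at most $H$. Each point $z$ in SPLIT is a vertex of $Z(\gamma)$. Its coordinates therefore lie in $K$ and have height $O(H+L)$.

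A new endpoint $w$ is computed from $z$ and either $\bar\zeta$ or the endpoint $a$. Tracing the second dependence backwards gives a chain of $O(T)$ endpoints, in counterclockwise order within one initial arc. The boundary of $W$ consists of at most four segments and one hyperbolic arc. Successive points of the chain do not share a segment, since $z\in\operatorname{int}W$ lies between them. If both are on the hyperbola, translate it to $\zeta_1\zeta_2=d_{00}$. In these coordinates,

$$w_1=d_{00}(a_1-z_1)/(a_1z_2-d_{00}).$$

This step is fractional linear in $a_1$. It does not enlarge the field, and it adds $O(H+L)$ to the height. The chain has only $O(1)$ other steps, each solving an equation of degree at most two. So each endpoint has bounded degree and height $O(T(H+L))$.

Each linear program involves at most two endpoints and one level, and each scan solves an equation of degree at most two. Thus incumbent values also have bounded degree and polynomial height. The levels in steps 1°–3° are rational, of height $O(T+L)$. Steps 4° and 5° each adjoin one incumbent value to $K$. Applying the estimate three times completes the proof. □

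### 4.4. An example

**Proposition 4.6.** *For every $k$ there is an instance of type (1.2), with $O(k)$ variables and constraints, that satisfies (2.1) and Assumptions 2.1 and 3.1 of [13], and has the following properties. It has $\nu\le8$, and CERT solves $O(k)$ linear programs on it. Algorithm OPT of [13] performs at least $2^k-1$ pivots.*

Proof: Take nonnegative variables $x_0,x_1,x_2,y_1,\dots,y_k$, write $y_0=x_1$, and consider

$$\left|\begin{array}{ll}\text{maximize}&2x_1+\sum_{j=1}^k4^{-j}y_j\\\text{subject to}&x_0+x_1+x_2\le1,\\&y_j\le2y_{j-1},\quad y_j\le2(x_1+x_2-y_{j-1}),\quad j=1,\dots,k,\\&(\zeta_1+1)(\zeta_2+1)\le3/2,\quad\text{where }\zeta=(x_0+x_1,\ x_0+x_2).\end{array}\right.$$

Here $Z$ is the unit square. Each point of its top and bottom sides has a single preimage, which is Assumption 3.1 of [13]. Every vertex of $X$ has $\zeta=0$ or $\zeta_1+\zeta_2\ge1$, which gives Assumption 2.1 of [13]. By Hadamard's inequality we can take $\log\Delta=O(k)$.

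Let $p_k$ be the piecewise linear interpolant of $r(1-r)$ at the multiples of $2^{-k}$. For $(x_1,x_2)=(r,1-r)$, the maximum of $\sum4^{-j}y_j$ is $p_k(r)$. This is the tent-map formula used in [17], and it follows by induction. Indeed, $y+p_{k-1}(y)$ is nondecreasing, so $y_1=\min\{2r,2-2r\}$ is optimal, and $(y_1+p_{k-1}(y_1))/4=p_k(r)$.

The homogeneous extension $\phi(x_1,x_2)=(x_1+x_2)\,p_k(x_1/(x_1+x_2))$ is concave and nonnegative on the quadrant, hence nondecreasing. Also $\phi\le x_2$. So the objective is at most $2\zeta_1+\zeta_2$. Feasible points have $\zeta_1+\zeta_2\le1/2$, and therefore $\gamma^*=1<2=\bar\gamma$. Moreover, $Z^*$ lies in the quadrilateral with vertices $(1/2,0),(1,0),(1,1),(0,1)$, which lies in $W$. Thus $\nu\le8$.

For fixed $\zeta$ with $\zeta_1+\zeta_2\le1$, the best objective value is $2\zeta_1+\phi(\zeta)$. Its pieces of linearity are $2^k$ sectors at the origin. OPT starts at $(0,1/2)$ and follows the hyperbola by dual pivots until it reaches the boundary of $Z$ at $(1/2,0)$. Successive points that it generates share an optimal basis, so they lie in a common sector. It therefore uses at least $2^k$ bases. □

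## 5. Lower Bounds

In this section an algorithm knows the linear data and may compute with them without limit. It learns about $g$ only through calls.

**Theorem 5.1.** *Suppose that an algorithm, possibly randomized, solves (P) with probability at least $2/3$ for every continuous quasiconcave $g$. On every instance satisfying (2.1), its expected number of calls is at least $(\nu-9)/3$. If the given $g$ is nondecreasing, it suffices that the algorithm be correct for nondecreasing functions.*

Proof: Consider the closed half-planes $G$ that meet the set $Z^\circ$ of Lemma 2.1. Each trace $G\cap\partial W$ is a closed connected piece of the curve $\partial W$. Let $k$ be the largest number of pairwise disjoint traces. It is finite, since a set attaining (2.2) meets every trace.

Any finite family of traces can be met by $k+1$ points. To see this, choose one point of $\partial W$. The traces that miss it form a family of intervals, which the usual greedy choice meets with $k$ points. By compactness, some $k+1$ points of $\partial W$ meet all traces. Their convex hull contains $Z^\circ$, by separation, and hence contains $Z^*$. So $k\ge\nu-1$.

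The set $W\cap\partial B$ is a union of at most four segments, and a half-plane that meets a segment contains one of its ends. Hence at most eight of the $k$ disjoint traces meet $\partial B$. Discard these, and write the remaining half-planes as $G_i=\{\ell_i\le0\}$ with $\ell_i$ affine.

The convex set $E_i=G_i\cap\operatorname{cl}C$ meets $\operatorname{int}B$ and misses $\partial B$, so $E_i=G_i\cap W$. These sets are pairwise disjoint. Indeed, a nonempty $G_i\cap G_j$ is convex and unbounded, so if it met $W$ it would meet $\partial W$.

For positive integers $M$ put

$$g_{i,M}=\min\{\,g,\ \max\{M\ell_i,0\}\,\}.$$

This function is continuous and quasiconcave. If $g$ is nondecreasing, the boundedness of $E_i$ forces both coefficients of $\ell_i$ to be positive, so $g_{i,M}$ is nondecreasing too. Since $G_i$ meets $Z^\circ$, the optimal value for $g_{i,M}$ exceeds $\gamma^*$. No output is therefore correct for both $g$ and $g_{i,M}$.

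Say that an evaluation *touches* its argument, and that a root search touches the point it returns. Take a finite run on $g$ that touches no point of $E_i$. For all large $M$, its evaluations give the same values for $g_{i,M}$. Its root searches also give the same points, because $\ell_i>0$ at both the starting point and the returned point.

Letting $M\to\infty$, we see that the probability of being correct on $g$ without touching $E_i$ is at most $1/3$. So $E_i$ is touched with probability at least $1/3$. There are at least $\nu-9$ disjoint sets $E_i$, and each call touches one point. □

**Proposition 5.2.** *Suppose that a deterministic algorithm solves (P) for every nondecreasing concave $g$. For every $k$, there is an instance with rational linear data, satisfying (2.1) and $\nu\le8$, on which it makes more than $k$ calls.*

Proof: Call a smooth function *admissible* if its Hessian is negative definite, its partial derivatives are positive, and they lie in $(1/2,2)$ on $[-1/4,1/4]^2$. Such a function increases strictly along $\Gamma=\{(r,r^2)\mid|r|\le1/8\}$.

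We build a ternary tree of depth $k+1$. Each node carries an admissible function $g$, a rational zero $p$ of $g$ on $\Gamma$ other than its ends, and an open disc $O$ about $p$. The root carries $2-\exp(-\zeta_1)-\exp(-\zeta_2)$, the origin and any disc about it.

Given a node, take a smooth function $\chi$ with compact support in $O$ that equals 1 near $p$. For distinct rational points $p_1,p_2,p_3\in\Gamma$ close enough to $p$, the function $g-g(p_j)\chi$ is admissible and vanishes at $p_j$. These three points are not collinear. We can therefore choose discs $O_j\subseteq O$ about them such that no line meets all three discs. This defines the children.

Let $X$ be a simplex whose vertices are mapped by $D$ to the ends of $\Gamma$ and the points of all nodes. Let the objective be $\zeta_1$. For a node with $p=(r,r^2)$, we have $\gamma^*=r<\bar\gamma$. The set $Z^*$ lies in the quadrilateral

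$$r\le\zeta_1\le1/8,\qquad r^2+2r(\zeta_1-r)\le\zeta_2\le1/64.$$

By the bounds on the derivatives, $g>0$ on this quadrilateral except at $p$. So $\nu\le8$.

An adversary starts at the root. At each call, it moves to a child whose disc misses the queried point or segment, and answers according to that child's function. All descendants of the child agree with it outside its disc, so the answers remain consistent. After at most $k$ calls, leaves with different optimal values are still possible. The algorithm must therefore make another call. □

Under (2.1), Theorems 4.4 and 5.1 show that the number of calls made by CERT is optimal on each instance, up to a constant factor and an additive $O(\log\Delta)$. By Proposition 5.2, no deterministic algorithm has a bound in terms of $\nu$ alone. We have not determined the best order of the additive term, and the arguments do not cover rank three or more.

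## References

[1] Adler, I. and P. A. Beling, "Polynomial algorithms for linear programming over the algebraic numbers," *Algorithmica* **12** (1994), 436–457.

[2] Aggarwal, A., H. Booth, J. O'Rourke, S. Suri and C. K. Yap, "Finding minimal convex nested polygons," *Information and Computation* **83** (1989), 98–110.

[3] Bachoc, F., T. Cesari and S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates," arXiv:2102.01977 (2021).

[4] Baran, I. and E. D. Demaine, "Optimal adaptive algorithms for finding the nearest and farthest point on a parametric black-box curve," arXiv:cs/0307005 (2003).

[5] Charnes, A. and W. W. Cooper, "Programming with linear fractional functionals," *Naval Research Logistics Quarterly* **9** (1962), 181–186.

[6] Daskalakis, C., I. Diakonikolas and M. Yannakakis, "How good is the Chord algorithm?" arXiv:1309.7084 (2013).

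[7] Feige, U., P. Raghavan, D. Peleg and E. Upfal, "Computing with noisy information," *SIAM Journal on Computing* **23** (1994), 1001–1018.

[8] Gao, F., L. J. Guibas, D. G. Kirkpatrick, W. T. Laaser and J. Saxe, "Finding extrema with unary predicates," *Algorithmica* **9** (1993), 591–600.

[9] Hansen, P., B. Jaumard and S.-H. Lu, "On the number of iterations of Piyavskii's global optimization algorithm," *Mathematics of Operations Research* **16** (1991), 334–350.

[10] Hillestad, R. J. and S. E. Jacobsen, "Linear programs with an additional reverse convex constraint," *Applied Mathematics and Optimization* **6** (1980), 257–269.

[11] Horst, R. and H. Tuy, *Global Optimization: Deterministic Approaches* (Springer, Berlin, 1990).

[12] Kuno, T. and Y. Shiguro, "A polynomial-space finite algorithm for solving a class of reverse convex programs," Report CS-TR-07-8, University of Tsukuba (2007).

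[13] Kuno, T. and Y. Yamamoto, "A parametric simplex algorithm for solving a class of rank-two reverse convex programs," Report ISE-TR-93-103, University of Tsukuba (1993).

[14] Kuno, T. and Y. Yamamoto, "A finite algorithm for globally optimizing a class of rank-two reverse convex programs," *Journal of Global Optimization* **12** (1998), 247–265.

[15] Matsui, T., "NP-hardness of linear multiplicative programming and related problems," *Journal of Global Optimization* **9** (1996), 113–119.

[16] Pferschy, U. and H. Tuy, "Linear programs with an additional rank two reverse convex constraint," *Journal of Global Optimization* **4** (1994), 441–454.

[17] Yarotsky, D., "Error bounds for approximations with deep ReLU networks," *Neural Networks* **94** (2017), 103–114.
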